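# Infinitary Constructor Rewriting Needs Non-Computable Terms, Already for Logic Programs with Two Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneider-Kamp, Giesl, Serebrenik, and Thiemann prove termination of definite logic programs by a transformation into term rewrite systems whose variables range over all infinite constructor terms. We determine how far this range can be narrowed. A class of terms that is closed under subterms keeps their transformation sound if and only if it meets every non-empty effectively closed set of ground terms. Hence the computable terms do not suffice, and the terms computable from an oracle suffice exactly if the oracle has PA degree. The lower bound already holds for programs with two binary clauses, and for programs with one fact and one clause with two body atoms. The number of clauses is optimal, since computable terms suffice for every one-clause program. Using a theorem of Jeandel, we also show that computable terms fail for two linear binary clauses with non-unifiable heads and without local variables.

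**Keywords:** logic programming, termination analysis, term rewriting, infinite terms, effectively closed sets

## 1. Introduction

Schneider-Kamp et al. [2009] transform an arbitrary definite logic program $\mathcal P$ into a term rewrite system (TRS) $\mathcal R_{\mathcal P}$ whose termination implies that of $\mathcal P$. To imitate unification by matching, they let the variables of $\mathcal R_{\mathcal P}$ range over all finite and infinite constructor terms.

This range is uncountable, whereas a derivation of $\mathcal P$ only ever constructs rational terms. A smaller range would strengthen their soundness theorem, because fewer reductions would have to be excluded in a termination proof. So we ask

(I) which classes of terms can replace the class of all infinite terms, and

(II) how simple a program can be while still requiring such a class.

Section 1.1 examines what is known about (I), and Section 1.2 discusses related work and states our results.

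### 1.1 Rational Terms

Schneider-Kamp et al. give an example to show that rational terms are insufficient. However, the example is incorrect.

**Example 1.1.** Their Example 3.3 considers the clause

$$\mathsf{ordered}([X,\mathsf s(X)\mid XS]) \;{:}{-}\; \mathsf{ordered}([\mathsf s(X)\mid XS])$$

and states that its TRS terminates on rational terms. Let $\mathsf s^\omega=\mathsf s(\mathsf s(\ldots))$ and $\lambda=[\mathsf s^\omega,\mathsf s^\omega,\ldots]$. Both terms are rational. The substitution $\{X/\mathsf s^\omega, XS/\lambda\}$ turns both the head and the body into $\mathsf{ordered}(\lambda)$. So the TRS has an infinite reduction with rational terms.

The error does not affect their soundness theorem. It cannot be repaired with any other single clause if arbitrary arguments are admitted (Theorem 5.1(b)). With two clauses, on the other hand, much more than the intended conclusion is true.

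### 1.2 Immortal Machines and Small Horn Programs

The closest earlier work concerns Turing machines started in arbitrary configurations. Hooper [1966] proved that the existence of an *immortal* configuration, i.e., one with an infinite run, is undecidable. Jeandel [2012] constructed a machine that has immortal configurations, but no computable ones. His proof uses effective subshifts. By writing the transitions of a machine as clauses, one obtains lower bounds on the degrees of non-terminating terms for programs with many clauses. We regard such bounds as implicit in his work.

In logic programming, recursion-theoretic lower bounds for unrestricted programs go back at least to Blair [1982]. For one binary clause, termination is decidable for a given ground or linear query [Schmidt-Schauß 1988; Devienne 1990], but undecidable for an arbitrary given query [Devienne et al. 1993]. The latter result depends on a carefully chosen start. For our lower bound, we have to control the reductions from *all* start terms.

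We obtain the following results.

(A) Every effectively closed set of ground terms is *exactly* the set of first arguments of the non-terminating calls of some program with two clauses (Theorem 4.5). For immortal configurations of Turing machines, even the realization of all such sets up to Medvedev equivalence was posed as a question by Barbieri and Carrasco-Vargas [2024, Question 6.4]. Our construction copies infinite terms and does not answer their question.

(B) A subterm-closed class of terms keeps the transformation sound iff it meets every non-empty effectively closed set (Theorem 4.6). This answers (I).

(C) There is a two-clause program with a *computable* infinite derivation whose non-terminating calls all have PA degree (Corollary 4.8). Turing machines cannot behave in this way.

(D) Computable terms suffice for one clause, but they fail for two linear binary clauses without local variables (Section 5). Corollary 5.3 answers (II) for every number of clauses and every choice of body lengths.

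We borrow three ideas. Recursive restarts are due to Hooper, and our symmetric form of them resembles the machine of Cassaigne et al. [2017]. Passing rules as arguments is the usual meta-interpreter technique, cf. [Devienne et al. 1994]. Moving a state by bouncing between two tape cells goes back to Shannon [1956].

### 1.3 Structure of the Paper

Section 2 recalls the transformation and the notions we need from computability theory. Section 3 defines sound classes of terms and proves the upper bound. Section 4 proves the matching lower bound. Section 5 treats single clauses and linear clauses. We discuss limitations in Section 6 and conclude in Section 7.

## 2. Preliminaries on Rewriting and Computability

We fix an effectively enumerated supply of variables and function symbols, with infinitely many symbols of each arity. A *term* is a finite or infinite tree that uses finitely many function symbols. It is *rational* if it has finitely many subterms, and *linear* if no variable occurs twice. We write $\bar n$ for the *numeral* $\mathsf s^n(\mathsf 0)$.

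### 2.1 The Transformation

A program $\mathcal P$ is a finite set of definite clauses over a signature $\Sigma$ that contains a constant. A clause is *binary* if it has exactly one body atom. A variable is *local* if it occurs only in the body. Derivations select the leftmost atom and, unless stated otherwise, omit the occur check.

For a fact $p(\vec s)$, the TRS $\mathcal R_{\mathcal P}$ has the rule $p_{in}(\vec s)\to p_{out}(\vec s)$. For a clause $c$ of the form $p(\vec s)\;{:}{-}\;p_1(\vec s_1),\ldots,p_k(\vec s_k)$, it has the rules

$$\begin{aligned}
p_{in}(\vec s)&\to u_{c,1}(p_{1,in}(\vec s_1),V_0),\\
u_{c,i}(p_{i,out}(\vec s_i),V_{i-1})&\to u_{c,i+1}(p_{i+1,in}(\vec s_{i+1}),V_i)\qquad(1\le i<k),\\
u_{c,k}(p_{k,out}(\vec s_k),V_{k-1})&\to p_{out}(\vec s).
\end{aligned}$$

Here $V_i$ lists the variables of $\vec s,\vec s_1,\ldots,\vec s_i$. The roots of left-hand sides are *defined* symbols, and all other symbols are *constructors*. In a rewrite step, the variables of the rule are instantiated by arbitrary finite or infinite constructor terms.

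An *argument filter* $\pi$ assigns to each symbol the set of argument positions that are kept. The term $\pi(t)$ results from $t$ by deleting all other arguments, where $\pi(p_{in})=\pi(p)$. A filter is *empty* if $\pi(p)=\varnothing$ for all predicates $p$.

A *$\pi$-query* is a rational atom $Q$ such that $\pi(Q)$ is finite and ground. Let $S_\pi$ be the set of all terms $p_{in}(\vec t)$ such that $\vec t$ are terms over $\Sigma$ and $\pi(p_{in}(\vec t))$ is finite and ground.

**Theorem 2.1 (Soundness [Schneider-Kamp et al. 2009, Thm. 3.7]).** *If all terms in $S_\pi$ terminate for $\mathcal R_{\mathcal P}$, then all $\pi$-queries terminate for $\mathcal P$.*

A *call* is a term $p_{in}(\vec t)$ whose arguments are constructor terms. It *succeeds* if it rewrites to a term with root $p_{out}$. Given a clause $c$ as above and a constructor substitution $\sigma$, the call $p_{in}(\vec s\sigma)$ *invokes* $p_{i,in}(\vec s_i\sigma)$ if $p_{j,in}(\vec s_j\sigma)$ succeeds for all $j<i$. The next lemma collects routine properties of these notions.

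**Lemma 2.2 (Calls).**

*(a) A call succeeds iff it is the head call of a clause instance whose body calls all succeed. The reductions of these body calls can be chosen shorter than a given successful reduction of the call.*

*(b) A call is non-terminating iff it starts an infinite sequence of calls in which each invokes the next.*

*(c) If a call $p_{in}(\vec t)$ is non-terminating, then so is the query $p(X_1,\ldots,X_n)$.*

*Proof.* After $i$ steps from a call, all defined symbols lie on the leftmost path at depth at most $i$. The only possible redex is the innermost call or, once this has been replaced by a $p_{out}$-term, the $u$-term directly above it. The $u$-symbols store the values of all variables instantiated so far. By induction on the length of reductions, a call can therefore only return its own arguments, and all steps belonging to one use of a clause have a common substitution. This gives (a).

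In an infinite reduction, the clause chosen in the first step is never completed. So eventually all steps take place inside one invoked call. Iterating this gives one direction of (b), and the other is immediate.

For (c), parts (a) and (b) yield an infinite sequence of queries in which each step replaces the first atom by the body of a clause instance with that head. If a query has one of these queries as an instance, then its first atom unifies with the head of a fresh variant of the clause, and the resolvent has the next query as an instance. Thus the sequence lifts to a derivation of $p(X_1,\ldots,X_n)$ with the same clauses. ∎

### 2.2 Computability on Infinite Terms

A term is *computable* (from an oracle) if its labels can be computed from their positions (with that oracle). A set $C$ of ground terms over a finite signature is *effectively closed* if some oracle machine, given the labels of such a term $t$, halts iff $t\notin C$. A class of terms is a *basis* if it meets every non-empty effectively closed set, over every finite signature.

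An oracle has *PA degree* if it computes a complete consistent extension of Peano arithmetic. We use the following facts [Jockusch and Soare 1972; Soare 2016]. They transfer from binary sequences to terms by breadth-first coding.

(F1) The terms computable from $A$ form a basis iff $A$ has PA degree. No computable oracle has PA degree.

(F2) Some low oracle has PA degree. For every non-computable $B$, some oracle of PA degree does not compute $B$.

(F3) Let $H_i$ be the set of all $e$ such that the $e$-th machine on input $e$ halts with output $i$. Every set that contains $H_1$ and is disjoint from $H_0$ has PA degree.

## 3. Sound Classes of Terms

We now make Question (I) precise and give a correct replacement for Example 1.1. Then we show that subterm-closed bases are sufficient.

### 3.1 Restricting the Substitutions

**Definition 3.1 (Sound Class).** Let $\mathcal U$ be a class of terms. A *$\mathcal U$-reduction* is a reduction in which all rule variables are instantiated by terms from $\mathcal U$. The class $\mathcal U$ is *sound for $(\mathcal P,\pi)$* if the following implication holds: if no term in $S_\pi$ has an infinite $\mathcal U$-reduction, then all $\pi$-queries terminate. It is *sound* if it is sound for all $(\mathcal P,\pi)$.

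**Example 3.2.** The rational terms are not sound for the following program and an empty filter.

$$\begin{aligned}
&\mathsf p(\mathsf 0,I,Y,L).\\
&\mathsf p(\mathsf s(M),I,[I\mid Y],L)\;{:}{-}\;\mathsf p(I,\mathsf 0,L,L),\ \mathsf p(M,\mathsf s(I),Y,L).
\end{aligned}$$

Fix a value $\lambda$ of $L$ and write $J(v)=\mathsf p_{in}(v,\mathsf 0,\lambda,\lambda)$. If $\lambda=[\bar0,\bar1,\bar2,\ldots]$, then every $J(\bar n)$ succeeds by induction on $n$. Hence $J(\mathsf s^\omega)$ is non-terminating, and so is the program.

Otherwise, let $h$ be maximal such that $\lambda$ begins with $\bar0,\ldots,\overline{h-1}$. Then $J(v)$ iterates through the second body atom at most $h$ times. Through the first body atom, it only invokes calls $J(\bar i)$ where $i$ is smaller than both $h$ and the number of leading $\mathsf s$-symbols of $v$. By induction, all $J(\bar i)$ terminate, and thus all $J(v)$ do. Moreover, $J(v)$ succeeds only if $v=\bar n$ with $n\le h$.

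An arbitrary call $\mathsf p_{in}(m,v,y,\lambda)$ can only continue to iterate while $J(v),J(\mathsf s(v)),\ldots$ succeed. So it terminates too. Hence every infinite reduction of a call instantiates $L$ by the non-rational list of all numerals.

### 3.2 The Upper Bound

The idea is to regard a whole reduction as a single term.

**Theorem 3.3 (Bases are Sound).** *Every basis $\mathcal U$ that is closed under subterms is sound.*

*Proof.* Suppose that some $\pi$-query is non-terminating. By Theorem 2.1, some term in $S_\pi$ has an infinite reduction. Let $p_{in}$ be its root and $g$ its image under $\pi$. After replacing all variables by a constant of $\Sigma$, we may assume that the reduction is ground.

Using a fresh list constructor, let $D$ be the set of all infinite lists $[e_0,e_1,\ldots]$ of ground terms over the signature of $\mathcal R_{\mathcal P}$ such that

- $e_0=p_{in}(\vec t)$ with $\vec t$ over $\Sigma$ and $\pi(e_0)=g$, and
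- for every $i$, the term $e_i$ rewrites to $e_{i+1}$ at a position $1^j$ with $j\le i$.

By the observation at the start of the proof of Lemma 2.2, $D$ is non-empty.

It is also effectively closed. Violations of the list shape or of the first condition are visible in finitely many labels. For a fixed rule and position, the same holds for the failure of a rewrite step. Such a failure is a mismatch with the rule, two different values for one variable, a defined symbol in a value, or a difference between the contexts. For each $i$, there are only finitely many rules and positions to refute.

So $\mathcal U$ contains a list from $D$. Every value of a rule variable in the corresponding reduction is a subterm of this list, and hence belongs to $\mathcal U$. ∎

## 4. A Lower Bound with Two Clauses

We realize an effectively closed set $C$ in three stages. Section 4.1 constructs rules that test membership in $C$ when they are started correctly. Section 4.2 removes the need for a correct start. Section 4.3 reduces the rules to two clauses, and Section 4.4 draws the consequences. All auxiliary symbols are chosen outside the signature of $C$.

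### 4.1 Checkers

We reserve a variable $O$ for the term under test. Given a finite set of rules and a term $t$, we write $z\Rightarrow_t z'$ if $z=\ell\sigma$ and $z'=r\sigma$ for a rule $\ell\to r$ and a substitution with $\sigma(O)=t$. So these steps take place at the root only.

**Definition 4.1 (Checker).** A *checker* consists of a finite term $z_0$ with no variable other than $O$, and of finitely many rules $\ell\to r$ between finite terms. The left-hand sides are linear, do not contain $O$, and are pairwise non-unifiable after renaming. Every variable of $r$ is $O$ or occurs in $\ell$. The checker *accepts* $t$ if $z_0\{O/t\}$ has an infinite $\Rightarrow_t$-run.

Note that $\Rightarrow_t$ is deterministic for every checker.

**Lemma 4.2 (Existence of Checkers).** *For every effectively closed set $C$, one can construct a checker that accepts a term $t$ iff $t\in C$.*

*Proof.* We use states $\mathsf q(\vec N,T)$, where $\mathsf q$ is a control state, $\vec N$ are counters holding numerals, and $T$ is a pointer into $t$. Incrementing a counter takes one rule, and a zero test with decrement takes two. For the pointer, we use rules of the forms

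$$\begin{aligned}
\mathsf q(\vec N,T)&\to\mathsf q'(\vec N,O),\\
\mathsf q(\vec N,f(\vec T))&\to\mathsf q_f(\vec N,f(\vec T)),\\
\mathsf q(\vec N,f(\vec T))&\to\mathsf q'(\vec N,T_i),
\end{aligned}$$

where $f$ ranges over the signature of $C$. They reset the pointer, branch on its label, and move it to an argument.

Counter machines compute all partial recursive functions [Minsky 1967], and the pointer rules answer queries for labels. So we can run the oracle machine for $C$ and interleave it with a breadth-first inspection of $t$. The run gets stuck iff that machine halts or the inspection finds a label outside the signature of $C$. ∎

### 4.2 Restarting a Checker

A run from an arbitrary term may have infinite counters or an inconsistent state, and it may then say nothing about $t$. We therefore force every infinite run to restart the checker and to follow it for arbitrarily many steps.

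**Definition 4.3 (Restart System).** The *restart system* of a checker has the following rules, with one copy of (1) for each rule $\ell\to r$ of the checker. The variables $M,I,K,Z$ are fresh.

$$\begin{align}
\mathsf{up}(\mathsf s(M),I,\ell,K)&\to\mathsf{up}(I,\mathsf 0,z_0,\mathsf a(M,r,K))\tag{1}\\
\mathsf{up}(\mathsf 0,I,Z,K)&\to\mathsf{down}(I,\mathsf 0,K)\tag{2}\\
\mathsf{down}(\mathsf s(M),I,K)&\to\mathsf{up}(M,\mathsf 0,z_0,\mathsf b(I,K))\tag{3}\\
\mathsf{down}(\mathsf 0,I,\mathsf a(M,Z,K))&\to\mathsf{up}(M,\mathsf s(I),Z,K)\tag{4}\\
\mathsf{down}(\mathsf 0,M,\mathsf b(I,K))&\to\mathsf{down}(M,\mathsf s(I),K)\tag{5}
\end{align}$$

This system is again left-linear and deterministic. The last argument is a stack. Rules (1) and (3) start a recursive job, and Rules (4) and (5) return from it. The size of a job is handed back on return instead of being stored on the stack. This is what prevents an infinite run that merely consumes an infinite stack.

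**Lemma 4.4 (Restarting).** *If the checker accepts $t$, then $\mathsf{up}(\mathsf s^\omega,\mathsf 0,z_0\{O/t\},\mathsf 0)$ has an infinite $\Rightarrow_t$-run in the restart system. Otherwise, no term has one.*

*Proof.* Let $z^0,z^1,\ldots$ be the run of the checker on $t$, and let $h\le\infty$ be its number of steps. A term is *small* if it is a numeral $\bar n$ with $n\le h$. We write $\mathit{job}(v,\kappa)=\mathsf{up}(v,\mathsf 0,z^0,\kappa)$.

*Claim 1: If $\bar n$ is small, then $\mathit{job}(\bar n,\kappa)\Rightarrow_t^+\mathsf{down}(\mathsf 0,\bar n,\kappa)$ for every $\kappa$.*

If the claim holds for $i$, then Rules (1), (4) and Rules (3), (5), respectively, give

$$\begin{align}
\mathsf{up}(\mathsf s(m),\bar i,z,\kappa)&\Rightarrow_t^+\mathsf{up}(m,\overline{i+1},z',\kappa),\tag{U}\\
\mathsf{down}(\mathsf s(\bar i),y,\kappa)&\Rightarrow_t^+\mathsf{down}(\bar i,\mathsf s(y),\kappa).\tag{D}
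\end{align}$$

Here $m,y,\kappa$ are arbitrary, and $z\Rightarrow_t z'$ is any step of the checker. Now we use induction on $n$. By $n$ uses of (U), $\mathit{job}(\bar n,\kappa)$ reaches $\mathsf{up}(\mathsf 0,\bar n,z^n,\kappa)$. Rule (2) and $n$ uses of (D) then yield $\mathsf{down}(\mathsf 0,\bar n,\kappa)$. This proves the claim, and hence (U) and (D) for all small $\bar i$.

If $h=\infty$, then (U) gives an infinite run of $\mathit{job}(\mathsf s^\omega,\mathsf 0)$. From now on, let $h<\infty$.

*Claim 2: If $v$ is not small, then the run of $\mathit{job}(v,\kappa)$ is finite.*

Write $v=\mathsf s^n(v')$ with $n\le h$ maximal. By (U), the run reaches $\mathsf{up}(v',\bar n,z^n,\kappa)$. Since $v$ is not small, $v'\ne\mathsf 0$. If $v'$ has the root $\mathsf s$, then $n=h$ and no rule of the checker matches $z^n$. So in every case the run is stuck.

Assume that there is an infinite run. By Claim 2, each application of (1) or (3) in it starts a job with a small first argument. By determinism, it is thus the beginning of a segment (U) or (D). This has two consequences for the terms in the run.

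(i) If $\mathsf{down}(v,y,\kappa)$ occurs, then $v$ is $\mathsf 0$ or the successor of a small term. So $v=\bar n$ with $n\le h+1$, and by (D) the run reaches $\mathsf{down}(\mathsf 0,\mathsf s^n(y),\kappa)$.

(ii) If $\mathsf{up}(m,v,z,\kappa)$ occurs, it is followed by some number $k$ of segments (U). This number is finite, because each segment needs a small second argument and increments it. Then (2) yields $\mathsf{down}(\mathsf s^k(v),\mathsf 0,\kappa)$. By (i), $\mathsf s^k(v)$ is a numeral of value at most $h+1$, and the run reaches $\mathsf{down}(\mathsf 0,\mathsf s^k(v),\kappa)$.

So the run contains a term $\mathsf{down}(\mathsf 0,w_1,\kappa_1)$. From any term $\mathsf{down}(\mathsf 0,w_j,\kappa_j)$, it continues by (4) and (ii), or by (5) and (i), to a term $\mathsf{down}(\mathsf 0,w_{j+1},\kappa_{j+1})$.

In the first case, $w_{j+1}=\mathsf s^{k+1}(w_j)$ is a numeral of value at most $h+1$. In the second case, $w_j=\bar n$ with $n\le h+1$, and $w_{j+1}=\mathsf s^{n+1}(y)$ for some $y$. In both cases, $w_j$ is a numeral of some value $n_j\le h+1$, and $w_{j+1}$ has more than $n_j$ leading $\mathsf s$-symbols. Thus $n_1<n_2<\cdots\le h+1$, which is a contradiction. ∎

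### 4.3 From Rules to Two Clauses

Let $A_1\to B_1,\ldots,A_k\to B_k$ be the rules of the restart system, renamed so that they share no variable except $O$. Let $\rho_j=\mathsf r(A_j,B_j)$ and $\vec\rho=\rho_1,\ldots,\rho_k$. With fresh variables $X,Y,Y',V,W,Z_i$, we define the program $\mathcal P_1$ by

$$\begin{align}
\mathsf p(O,X,\mathsf r(V,W),Z_2,\ldots,Z_k)&\;{:}{-}\;\mathsf p(O,X,Z_2,\ldots,Z_k,\mathsf 0).\tag{6}\\
\mathsf p(O,X,\mathsf r(X,Y),Z_2,\ldots,Z_k)&\;{:}{-}\;\mathsf p(O,Y,\vec\rho).\tag{7}
\end{align}$$

The program $\mathcal P_2$ is

$$\begin{align}
&\mathsf p(O,X,Y,\mathsf r(X,Y),Z_1,\ldots,Z_k).\tag{8}\\
&\mathsf p(O,X,Y,\mathsf r(V,W),Z_1,\ldots,Z_k)\;{:}{-}\;\mathsf p(O,X,Y,Z_1,\ldots,Z_k,\mathsf 0),\ \mathsf p(O,Y,Y',\rho_1,\vec\rho).\tag{9}
\end{align}$$

We call the last $k$ arguments in $\mathcal P_1$ and the last $k+1$ arguments in $\mathcal P_2$ the *slots*. The signature includes that of the terms under test.

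**Theorem 4.5 (Realization by Two Clauses).** *For both $\mathcal P_1$ and $\mathcal P_2$, a constructor term $t$ is the first argument of a non-terminating call iff the checker accepts $t$. In particular, every effectively closed set is the set of first arguments of the non-terminating calls of a program of either form.*

*Proof.* We use Lemmas 2.2 and 4.4. Invocations never change the first argument $t$.

*Non-termination implies acceptance.* Consider an infinite sequence of invocations for $\mathcal P_1$. After $k$ consecutive uses of (6), all slots are $\mathsf 0$ and no clause applies. So (7) is used infinitely often.

After a use of (7), the call has the form $\mathsf p_{in}(t,y,\vec\rho\sigma)$ with $\sigma(O)=t$. The next use of (7) requires $\mathsf r(y,y')=\rho_j\sigma$ for some $j$, where $y'$ is the new second argument. Thus $y\Rightarrow_t y'$. We obtain an infinite run of the restart system, so $t$ is accepted.

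For $\mathcal P_2$, observe that $\mathsf p_{in}(t,y,y',\ldots)$ can only succeed if one of its slots is $\mathsf r(y,y')$. This follows by induction from Lemma 2.2(a), since (8) checks the first slot and the first body atom of (9) shifts the slots.

At most $k+1$ consecutive invocations go through the first body atom. So infinitely many go through the second. Each of these produces a call $\mathsf p_{in}(t,y,y',\rho_1\sigma,\vec\rho\sigma)$ with $\sigma(O)=t$. Before the next such invocation, a call with the same arguments $t,y,y'$ and shifted slots must succeed. Hence $\mathsf r(y,y')=\rho_j\sigma$ for some $j$, i.e., $y\Rightarrow_t y'$. The next such call has the second argument $y'$. Again we obtain an infinite run.

*Acceptance implies non-termination.* Let $y_0\Rightarrow_t y_1\Rightarrow_t\cdots$ be the run from Lemma 4.4. Let the step from $y_i$ use rule number $j_i$ and the substitution $\sigma_i$, which maps the variables of the other rules, except $O$, to $\mathsf 0$.

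In $\mathcal P_1$, the call $\mathsf p_{in}(t,y_i,\vec\rho\sigma_i)$ leads to $\mathsf p_{in}(t,y_{i+1},\vec\rho\sigma_{i+1})$ by $j_i-1$ uses of (6) and one use of (7).

In $\mathcal P_2$, start with $\mathsf p_{in}(t,y_i,y_{i+1},\rho_1\sigma_i,\vec\rho\sigma_i)$ and invoke the first body atom $j_i-1$ times. In the next use of (9), the first body call has $\rho_{j_i}\sigma_i=\mathsf r(y_i,y_{i+1})$ in its first slot and succeeds by (8). So we can invoke $\mathsf p_{in}(t,y_{i+1},y_{i+2},\rho_1\sigma_{i+1},\vec\rho\sigma_{i+1})$.

The second statement of the theorem follows by Lemma 4.2. ∎

### 4.4 Characterization of the Sound Classes

**Theorem 4.6 (Characterization).** *For a class $\mathcal U$ of terms that is closed under subterms, the following are equivalent.*

*(a) $\mathcal U$ is sound.*

*(b) $\mathcal U$ is sound for all programs with two binary clauses and an empty filter.*

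*(c) $\mathcal U$ is sound for all programs consisting of a fact and a clause with two body atoms, and an empty filter.*

*(d) $\mathcal U$ is a basis.*

*Proof.* Clearly (a) implies (b) and (c), and (d) implies (a) by Theorem 3.3.

Assume (b) or (c), and let $C$ be non-empty and effectively closed. Take the corresponding program from Theorem 4.5. It has a non-terminating call and hence, by Lemma 2.2(c), a non-terminating query. So some call has an infinite $\mathcal U$-reduction. Its first argument lies in $C$ by Theorem 4.5. This argument also lies in $\mathcal U$, since it is the value of $O$ in the first step. ∎

**Corollary 4.7 (Computability of Sound Classes).**

*(a) The terms computable from an oracle $A$ are sound iff $A$ has PA degree. So the computable terms are not sound, whereas the terms computable from a suitable low oracle are.*

*(b) The intersection of all sound subterm-closed classes is the class of computable ground terms. So there is no least sound subterm-closed class.*

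*Proof.* Part (a) follows from (F1) and (F2). For (b), if $t$ is ground and computable, then $\{t\}$ is effectively closed, so $t$ lies in every basis. Non-ground terms are avoided by the basis of all ground terms. A non-computable term is avoided by the terms computable from a suitable oracle of PA degree, by (F2). ∎

Theorem 4.6 also rules out restrictions that are not expressed by degrees. For instance, there is a non-empty effectively closed set of Martin-Löf random bit lists. So every sound class contains an incompressible list.

One might suspect that non-computable terms are only needed to encode a non-computable sequence of clause choices. This is not the case.

**Corollary 4.8 (A Computable Derivation).** *There is a program of either form in Theorem 4.5 with the following properties.*

*(a) The query $\mathsf p(X_1,\ldots,X_n)$ has an infinite derivation whose sequence of clauses is computable. This derivation also exists with the occur check.*

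*(b) The first argument of every non-terminating call has PA degree.*

*Proof.* We build a checker as in Lemma 4.2 that enumerates $H_0$ and $H_1$. On finding $e\in H_i$, it resets its pointer, skips $e$ list cells, and continues only if the next element is $\bar i$. Some terms are accepted. Every accepted term computes a set as in (F3), namely the set of indices of its elements $\bar 1$. This gives (b).

The checker never branches on $t$. So it applies the same computable sequence of rules to all accepted terms. The proofs of Lemma 4.4, Theorem 4.5, and Lemma 2.2(c) turn this sequence effectively into the sequence of clauses of an infinite derivation.

The restart system is left-linear, so any finite part of its run inspects $t$ and $\mathsf s^\omega$ only to a finite depth. Cutting off both terms below this depth gives the same part of the run on finite terms. Hence the unification problems in each finite part of the derivation have a common finite solution, and the occur check never fails. ∎

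For a Turing machine, (a) and (b) are incompatible. A computable infinite sequence of transitions determines the initial contents of all visited cells. These cells form an interval, so filling the remaining cells with a fixed letter gives a computable immortal configuration.

## 5. Restricted Classes of Programs

We now turn to Question (II). Section 5.1 shows that the number of clauses cannot be reduced. Section 5.2 shows that computable terms still fail if repeated and local variables are forbidden.

### 5.1 One Clause

The following proof uses the shift invariance that underlies the weighted graphs of Devienne [1990]. Part (b) is essentially the known connection between a binary clause and the unifiability of its head and body, cf. also [De Schreye et al. 1990].

**Theorem 5.1 (One Clause).** *Let $\mathcal P$ have at most one clause with a non-empty body, and let this clause be binary if $\mathcal P$ contains a fact.*

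*(a) The computable terms are sound for $(\mathcal P,\pi)$, for every $\pi$.*

*(b) The rational terms are sound for $(\mathcal P,\pi)$ if $\pi$ is empty.*

*Proof.* Suppose that some $\pi$-query is non-terminating. By Theorem 2.1 and Lemma 2.2(b), there is an infinite sequence of invocations starting in $S_\pi$. Only the first body atom can be invoked, since either there is no other or no call succeeds. Let $s$ and $t$ be the calls formed from the head and the first body atom. Then there are constructor substitutions with

$$s\sigma_0\in S_\pi\quad\text{and}\quad t\sigma_i=s\sigma_{i+1}\ \text{ for all } i.\tag{10}$$

Conversely, every solution of (10) gives an infinite reduction that uses just these substitutions.

A *node* is a pair $(v,i)$ of a subterm $v$ of $s$ or $t$ and a number $i\ge0$. Its *value* is $v\sigma_i$. Let $\sim$ be the least equivalence on nodes such that

- $(t,i)\sim(s,i+1)$ for all $i$, and
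- $(f(\vec v),i)\sim(f(\vec w),j)$ implies $(v_m,i)\sim(w_m,j)$ for all argument positions $m$.

Equivalent nodes have the same value, so their function symbols do not clash. By minimality of $\sim$,

$$(v,i)\sim(w,j)\quad\text{implies}\quad(v,i+1)\sim(w,j+1).\tag{11}$$

Call a class *free* if it contains only variable nodes. Every other class has a well-defined root symbol and well-defined argument classes. Hence any assignment of ground terms over $\Sigma$ to the free classes unfolds to a solution of the equations in (10). We fix a constant $c\in\Sigma$.

(a) Let $h$ exceed the depth of $\pi(s\sigma_0)$. Unfolding the class of $(s,0)$ to depth $h$ meets finitely many free classes $K_1,\ldots,K_r$. To each of them we assign its value, with all variables and all subterms at depth $h$ replaced by $c$. To all other free classes we assign $c$. The resulting solution $\sigma'_0,\sigma'_1,\ldots$ preserves the function symbols of $s\sigma_0$ at depths below $h$. So $\pi(s\sigma'_0)=\pi(s\sigma_0)$, and (10) holds.

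It remains to show that the unfolding is computable. Fix $v$. If $(v,i)$ is non-free for some $i$, take the least such $i$ and a node $(f(\vec w),j)\sim(v,i)$. By (11), this one equivalence determines the root symbol and the argument nodes of $(v,i+m)$ for all $m$.

Moreover, each set $\{i\mid(v,i)\in K_l\}$ is ultimately periodic. Indeed, if it contains $i<j$, then (11) gives $(v,m)\sim(v,m+j-i)$ for all $m\ge i$. Since there are finitely many $v$ and $l$, a finite amount of data determines an algorithm for the unfolding.

(b) Define $v\approx w$ iff $(v,i)\sim(w,j)$ for some $i,j$. This relation is transitive, since by (11) two given equivalences can be shifted until their middle indices agree. It relates $s$ and $t$, has no clashes, and is closed under passing to arguments. Unfolding its finitely many classes, with $c$ for classes that contain only variables, yields a rational substitution $\theta$ with $s\theta=t\theta$. As $\pi$ is empty, $\sigma_i=\theta$ solves (10). ∎

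**Example 5.2.** Part (b) needs the empty filter. Consider the clause $\mathsf{from}(X,[X\mid L])\;{:}{-}\;\mathsf{from}(\mathsf s(X),L)$ over a signature containing $\mathsf 0$, with $\pi(\mathsf{from})=\pi(\mathsf s)=\{1\}$. The $\pi$-query $\mathsf{from}(\mathsf 0,L)$ is non-terminating. Every non-terminating call has the form $\mathsf{from}_{in}(x,[x,\mathsf s(x),\ldots])$. If it lies in $S_\pi$, then $x$ has only finitely many leading $\mathsf s$-symbols. So the list elements are pairwise different, and the value of $L$ is not rational.

The *shape* of a program is the multiset of the lengths of its clause bodies. Theorems 4.6 and 5.1 together cover all shapes.

**Corollary 5.3 (Dichotomy).** *If a shape satisfies the hypothesis of Theorem 5.1, then the computable terms are sound for all programs of this shape and all filters. For every other shape, a subterm-closed class is sound for all its programs and all filters iff it is a basis.*

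*Proof.* Every other shape has two non-empty bodies, or an empty body and a body of length at least two. We pad $\mathcal P_1$ or $\mathcal P_2$ to this shape. To this end, we append atoms with a predicate that has no clauses, and we add clauses for fresh predicates whose bodies contain only such atoms. This creates no new infinite sequence of invocations. It preserves those constructed in Theorem 4.5, where calls only have to succeed by the fact (8). So the proof of Theorem 4.6 applies. ∎

### 5.2 Two Linear Clauses

The programs of Section 4 compare infinite terms, copy them, and guess them by local variables. We now show that none of this is needed to defeat the computable terms. Call a program *plain* if it consists of two binary clauses with non-unifiable heads, all its atoms are linear, and it has no local variables.

We consider deterministic Turing machines with one two-way infinite tape and a partial transition function $\delta:Q\times\Gamma\to Q\times\Gamma\times\{-1,1\}$. A configuration may have an arbitrary state and arbitrary tape contents. We use two published results:

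- It is undecidable whether a given machine has an immortal configuration [Hooper 1966].
- Some machine has immortal configurations, but no computable one [Jeandel 2012].

Replacing stationary moves by two moves does not affect these statements.

**Theorem 5.4 (Simulation by Plain Programs).** *For every Turing machine, one can construct a plain program such that every non-terminating call computes an immortal configuration, and every immortal configuration computes a non-terminating call.*

*Proof.* We first construct a machine whose only memory is the letter it read last. Then we implement this machine by two clauses.

*Step 1: The auxiliary machine.* Its alphabet $\Lambda$ consists of

- the *ordinary* letters $\gamma\in\Gamma$,
- the *marked* letters $\hat\gamma$ for $\gamma\in\Gamma$, and
- the *active* letters $(q,\gamma,d)$, where $d\in\{-1,1\}$ and $\delta(q,\gamma)$ is defined.

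All ordinary and marked letters are *turning*. An active letter $(q,\gamma,d)$ is turning iff $\delta(q,\gamma)$ moves in direction $-d$. For $\beta,\gamma\in\Gamma$ and $\delta(q,\gamma)=(q',\gamma',d')$, let

$$w(\hat\beta,(q,\gamma,d))=\widehat{\gamma'},\qquad w((q,\gamma,d),\beta)=(q',\beta,d'),\qquad w(\beta,\hat\gamma)=\gamma.$$

The second value is undefined if $(q',\beta,d')\notin\Lambda$. The third equation holds for all $\beta,\gamma\in\Gamma$. On all other pairs, $w$ is undefined.

A state $(x,y,\alpha,\alpha')$ consists of the previous letter, the current letter, and the infinite sequences of letters ahead of and behind the head. A step first swaps $\alpha$ and $\alpha'$ if $y$ is turning. Then it pushes $w(x,y)$ onto $\alpha'$ and pops a letter $y'$ from $\alpha$. The new first two components are $y,y'$. If $w(x,y)$ is undefined, the machine stops.

A state $(\hat\beta_0,(q,\gamma,d),\alpha,\alpha')$ with ordinary $\alpha,\alpha'$ represents the configuration that has state $q$, scans $\gamma$, and has $\alpha$ in direction $d$ and $\alpha'$ in direction $-d$. After the possible swap, let the two sequences be $\beta\alpha_1$ and $\alpha_2$. Provided that $\delta(q',\beta)$ is defined, the next three states are

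$$((q,\gamma,d),\beta,\alpha_1,\widehat{\gamma'}\alpha_2),\qquad(\beta,\widehat{\gamma'},\alpha_2,(q',\beta,d')\alpha_1),\qquad(\widehat{\gamma'},(q',\beta,d'),\alpha_1,\gamma'\alpha_2).$$

The last one represents the successor configuration. So an immortal configuration gives an infinite run.

Conversely, by the domain of $w$, every infinite run reaches a state with a marked $x$ and an active $y$ within two steps. From then on it consists of triples of steps as displayed. Letters of this state's $\alpha$ and $\alpha'$ are first read in the role of $\beta$, so those that are ever read are ordinary. Replacing all non-ordinary letters in $\alpha,\alpha'$ by a fixed ordinary letter therefore yields an immortal configuration, which is computable from the initial state.

*Step 2: The clauses.* Choose $N$ and an injection $\nu:\Lambda\to\{0,\ldots,N-1\}$ such that $\nu(y)$ is odd iff $y$ is turning. Let $\mathsf c$ have arity $N$. A term has *index* $j$ if it has the form $\mathsf c(\mathsf 0,\ldots,\mathsf 0,\mathsf 1,\ldots)$ with exactly $j$ leading zeros. Let $\lceil y\rceil$ be the term of index $\nu(y)$ whose remaining arguments are $\mathsf 0$.

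Let $\mathbf T=[\mathbf T_0,\ldots,\mathbf T_{N-1}]$ be a ground list of lists of length $N$. Counting from $0$, entry $j$ of $\mathbf T_i$ is $\mathsf e(\lceil w(x,y)\rceil)$ if $i=\nu(x)$, $j=\nu(y)$, and $w(x,y)$ is defined. All other entries are $\mathsf 0$. With $\vec F=F_1,\ldots,F_{N-1}$, the program is

$$\begin{align}
\mathsf p(\mathsf c(\mathsf 0,\vec F),[R\mid Rs],[E\mid Es],A,B)&\;{:}{-}\;\mathsf p(\mathsf c(\vec F,[\,]),Rs,Es,B,A).\tag{12}\\
\mathsf p(\mathsf c(\mathsf 1,\vec F),[R\mid Rs],[\mathsf e(W)\mid Es],[G\mid A],B)&\;{:}{-}\;\mathsf p(G,\mathbf T,R,A,[W\mid B]).\tag{13}
\end{align}$$

This program is plain.

Clause (12) applies at most $N$ times in a row. So an infinite sequence of invocations splits into *rounds*, each consisting of $j$ uses of (12) and one use of (13), where $j$ is the index of the first argument. After one round, the second argument is $\mathbf T$. After two rounds, the third argument is some $\mathbf T_i$.

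Consider a round from $\mathsf p_{in}(g,\mathbf T,\mathbf T_i,a,b)$ where $g$ has index $j$. It swaps $a$ and $b$ iff $j$ is odd. It can only be completed if $i=\nu(x)$ and $j=\nu(y)$ for letters such that $w(x,y)$ is defined. It then pushes $\lceil w(x,y)\rceil$ onto the fifth argument, pops the new first argument from the fourth, and leaves $\mathbf T$ and $\mathbf T_j$ as second and third arguments. This is exactly one step of the auxiliary machine.

Hence an infinite run from $(x,y,\alpha,\alpha')$ gives the non-terminating call $\mathsf p_{in}(\lceil y\rceil,\mathbf T,\mathbf T_{\nu(x)},\lceil\alpha\rceil,\lceil\alpha'\rceil)$, where sequences are encoded as infinite lists.

Conversely, take a non-terminating call and perform two rounds. The resulting call is computable from the original one, as there are no local variables. Decode its last two arguments elementwise. An element of index $\nu(y)$ becomes $y$, and every missing or other element becomes a fixed letter. This decoding is computable, and elements of the latter kind are never popped in an infinite sequence of rounds. So we obtain a state with an infinite run and, by Step 1, an immortal configuration. ∎

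**Corollary 5.5 (Plain Programs).** *There is a plain program for which the computable terms are not sound with an empty filter. Moreover, it is undecidable whether all queries of a given plain program terminate.*

*Proof.* For Jeandel's machine, the program of Theorem 5.4 has a non-terminating query by Lemma 2.2(c). A call with an infinite reduction by computable substitutions would itself be computable, and it would compute an immortal configuration. This is impossible.

By Theorem 2.1 and Lemma 2.2(c), all queries terminate iff all calls do. So the second statement follows from Hooper's theorem. ∎

## 6. Limitations

Our lower bounds concern the transformation $\mathcal R_{\mathcal P}$ and its soundness theorem. They do not exclude other reductions of logic programs to rewriting on finite terms. Nor do they affect the correctness of the termination proofs of Schneider-Kamp et al., which take all infinite terms into account.

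Closure under subterms is used in Theorem 3.3. Without it, we only show that being a basis is necessary for soundness.

For plain programs, we transfer the degrees of immortal configurations. We do not obtain the exact realization of Theorem 4.5 or the computable derivation of Corollary 4.8 for them.

Finally, we minimized the number of clauses and body atoms, but not the size of the atoms.

## 7. Conclusion

We determined which subterm-closed classes of terms can replace the infinite terms in the transformation of Schneider-Kamp et al.: they are exactly the bases for effectively closed sets. Their soundness theorem can therefore be strengthened to the terms computable from a single low oracle, but not to the rational or computable terms. The full lower bound already holds for two clauses, whereas computable terms suffice for one. In particular, a termination technique for $\mathcal R_{\mathcal P}$ that is justified only for computable instantiations need not be sound for logic programs, even for those with two linear binary clauses.
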